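# Maximal Sparsity without Separated Scales?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xin, Wang, Gao and Wipf (2016) showed that a gated form of iterative hard thresholding with layer-wise weights recovers sparse supports when the dictionary columns form sufficiently tight clusters with incoherent components. They left open how to treat correlations at many unseparated scales. We prove a recovery theorem that assumes neither clusters nor separation. It asks that the inverse Gram matrix of any $O(k)$ columns be comparable to a sum of rank-one terms, each involving two coordinates. Restricted isometry corresponds to terms involving one coordinate. Under this hypothesis, a single network of polynomial size, built from the dictionary alone, recovers the support of every $k$-sparse vector. In particular, $O(k\log(m/k))$ Gaussian measurements in dimension $m$ suffice for every covariance whose inverse is diagonally dominant after rescaling, such as the Gaussian free field on any weighted graph. Neither the condition number nor the treewidth enters, and the covariance need not be known. With noise, the underlying polynomial-time algorithm attains the error rate of best subset selection.

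## 1 Introduction

Let $\Phi\in\mathbb R^{n\times m}$ be a dictionary, and consider the search for a sparsest representation of $y$,

$$\min_x \|x\|_0\quad\text{s.t. } y=\Phi x. \tag{1}$$

Efficient methods for (1) are well understood when small sets of columns are nearly orthogonal. The sharp restricted isometry thresholds for $\ell_1$ minimization are known (Cai and Zhang, 2014). With restricted condition number $\kappa$, one can match the best $k$-sparse fit using $O(\kappa k)$ columns (Axiotis and Sviridenko, 2021). Under a small-set expansion hypothesis, the exponent of $\kappa$ cannot be lowered in general (Lin et al., 2026). These guarantees become empty as columns approach one another.

Xin et al. (2016) proposed that deep networks can exploit the structure of such coherence. Their main theorem treats dictionaries with two scales, a coarse one between clusters and a sufficiently fine one within them. The network is built from the hidden cluster decomposition, and its depth depends on the signal. For interleaved scales they rely on training, without a guarantee. Later recovery theorems for networks assume incoherence (Chen et al., 2018) or leave the width unspecified (Bamberger et al., 2023).

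The strongest related results concern sparse regression with correlated Gaussian rows. Kelner et al. (2021) recover arbitrary signals from $k\,t\,\mathrm{polylog}(m)$ measurements when the inverse covariance is supported on a known graph of treewidth $t$. Kelner et al. (2023, 2024) handle a few outlying eigenvalues or latent factors. Chandrasekaran et al. (2025) allow any design, but require a random support.

Closest in its assumptions is Kelner et al. (2020), which uses electrical arguments to learn attractive and walk-summable graphical models without condition number bounds. There the response is itself a node of the model, which restricts the coefficient vector. To our knowledge, no earlier polynomial-time guarantee covers all sparse signals and all such designs, even with $\mathrm{poly}(k,\log m)$ measurements. We obtain one with $O(k\log(m/k))$.

### 1.1 Paper Overview

Section 2 recalls the theorem of Xin et al. and introduces our hypothesis. Section 3 analyzes an iteration that exchanges a few columns at a time. Section 4 unfolds it into a network and states the main theorem. Section 5 verifies the hypothesis for multi-resolution dictionaries, and Section 6 concludes. The Appendix contains the proofs.

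### 1.2 Summary of Contributions

- We replace the two-scale cluster model by a condition on $\Phi$ itself. It admits nested clusters with arbitrary radii, as well as correlations generated by arbitrary electrical networks.
- We recover the support of every $k$-sparse signal with one network of polynomial size. The size does not depend on the signal amplitudes or on the scales in the dictionary. The theorem of Xin et al. follows as a special case, without its restriction on the cluster radius.
- We obtain the measurement count and noisy error rate of uncorrelated Gaussian designs for every walk-summable Gaussian design, in polynomial time.

## 2 From Restricted Isometry to Restricted Factor Width

Write $\phi_j$ for the columns of $\Phi$, $\Phi_R$ for those indexed by $R$, and $G_R=\Phi_R^\top\Phi_R$. The restricted isometry (RIP) constant $\delta_s[\Phi]$ is the least $\delta$ such that $(1-\delta)I\preceq G_R\preceq(1+\delta)I$ whenever $|R|\le s$.

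### 2.1 Introduction to A-IHT

Adaptive iterative hard thresholding (A-IHT) starts from $x^{(0)}=0$ and applies the layers

$$x^{(t+1)}=H_{k^{(t)}}\big[\Psi^{(t)}x^{(t)}+\Gamma^{(t)}y;\ \Omega^{(t)}_{\rm on},\Omega^{(t)}_{\rm off}\big].$$

Entries in $\Omega_{\rm on}^{(t)}$ are kept, entries in $\Omega_{\rm off}^{(t)}$ are set to zero, and the rest are hard-thresholded. The weights are fixed in advance, and the dimension may vary between layers.

A *clustered dictionary* has the form $\Phi=[\Phi_1,\dots,\Phi_c]N$, where $\Phi_j=u_jv_j^\top+\epsilon A_j$ and the diagonal matrix $N$ normalizes the columns. Put $U=[u_1,\dots,u_c]$ and $A=[A_1,\dots,A_c]$. Suppose $x^*$ has at most $k_x$ nonzeros, lying in at most $k_c\le k_x$ clusters. The main theorem of Xin et al. (2016, Section 4) states that some A-IHT algorithm finds its support in finitely many iterations, provided that

$$\delta_{3k_x+k_c}\big[[U,A]\big]<1/\sqrt{32}\quad\text{and $\epsilon$ is sufficiently small.} \tag{2}$$

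Their RIP hypothesis ranges over all collections of at most $c$ blocks $A_j$, which amounts to (2). Collections of at most $k_c$ blocks would not suffice in general. If $A_1=A_2$, a signal whose coarse component cancels can give the same observation in either cluster.

For network size to be meaningful, the gates must be simple. We follow the suggestion of Xin et al. that they be computed by linear filters and indicators.

**Definition 1 (Linearly Gated A-IHT).** An A-IHT network is *linearly gated* if $\Omega_{\rm on}^{(t)}$ is the set of positive entries of a fixed linear function of $(x^{(t)},y)$, and $\Omega_{\rm off}^{(t)}$ is its complement.

Each unit therefore computes $a\cdot\mathbf 1[b>0]$, where $a$ and $b$ are fixed linear functions of $y$ and the preceding layer.

### 2.2 Relaxing the RIP

Consider one cluster of $p$ columns $u+\epsilon a_i$, with $u,a_1,\dots,a_p$ orthonormal. The condition number of its Gram matrix $G$ diverges as $\epsilon\to0$. The inverse nevertheless has a simple form,

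$$G^{-1}=\frac1{p+\epsilon^2}\Big(I+\epsilon^{-2}\sum_{i<j}(e_i-e_j)(e_i-e_j)^\top\Big).$$

Whatever the radius, this is a sum of rank-one terms on at most two coordinates. Following Boman et al. (2005), a matrix has *factor width at most $w$* if it is a finite sum $\sum_r b_rb_r^\top$ with $\|b_r\|_0\le w$.

**Definition 2 (Restricted Factor Width).** We write $\kappa_{s,w}[\Phi]\le\kappa$ if, for every $R$ with $|R|\le s$, the matrix $G_R$ is invertible and there is a matrix $M$ of factor width at most $w$ with

$$M\preceq G_R^{-1}\preceq\kappa M. \tag{3}$$

The matrix $M$ may depend on $R$, and our algorithms never use it. The condition is preserved when columns are deleted or rescaled by nonzero factors. It becomes weaker as $w$ grows. Taking $M$ to be a multiple of $I$ shows that $\delta_s[\Phi]\le\delta<1$ implies $\kappa_{s,1}[\Phi]\le(1+\delta)/(1-\delta)$. The cluster above satisfies $\kappa_{s,2}\le1$ for every $\epsilon>0$.

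## 3 Analysis using Column Exchanges

Our standing assumption is

$$2k\le s\le m,\qquad \kappa_{s,w}[\Phi]\le\kappa,\qquad \frac sk>w+w\kappa(w\kappa-1). \tag{4}$$

It ensures that

$$\gamma:=\frac1\kappa-\frac{w(w\kappa-1)}{s/k-w}\in(0,1].$$

For a set $T$ of columns, let $\hat x(T)$ be the least-squares fit supported on $T$, and let $F(T)=\|y-\Phi\hat x(T)\|_2^2$. Put $K=s-k$. Two sets $T,T'$ of size $K$ are *neighbors* if $|T'\setminus T|\le w$, so every set is its own neighbor. The *exchange iteration* starts from any $T_0$ of size $K$ and lets $T_{t+1}$ minimize $F$ among the neighbors of $T_t$. For fixed $w$, a step takes polynomial time.

Single exchanges have been analyzed under restricted conditioning by Shalev-Shwartz et al. (2010) and Jain et al. (2011). Exchanging pairs lets us detect two columns that nearly cancel, although each alone is almost orthogonal to the residual. Sparse combinations of columns also serve as additional features in Kelner et al. (2023).

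**Proposition 3.** *Assume (4), and let $y=\Phi x^*$ with $\|x^*\|_0\le k$. Every set $T$ of size $K$ has a neighbor $T'$ with $F(T')\le e^{-\gamma/k}F(T)$.*

The proof has two parts. Some $w$ missing columns explain at least a $1/(\kappa k)$ share of the squared residual. Some $w$ superfluous columns can then be removed at a smaller cost. With a larger working set, the argument applies to arbitrary observations.

**Proposition 4.** *Assume (4) and $s/k\ge w+8w^2\kappa^2$. For every $y\in\mathbb R^n$, the exchange iteration satisfies*

$$F(T_t)\le\min_{\|x\|_0\le k}\|y-\Phi x\|_2^2+e^{-t/(2\kappa k)}\|y\|_2^2 .$$

Geometric convergence alone does not give a network of fixed depth, because a missing column can leave an arbitrarily small residual. Under the RIP, iteration counts independent of the signal were obtained by Bouchot et al. (2016). In our setting they follow from the fact that the residual can occupy only polynomially many scales.

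**Proposition 5.** *Assume (4) with $w\le2$, and fix $y=\Phi x^*$ with $\|x^*\|_0\le k$. The nonzero values of $F$ on sets of size $K$ lie in at most $2km$ intervals of the form $[a,s^{14}a]$. If $w=1$, then $k$ intervals suffice.*

## 4 Analysis using Fixed Layer-Wise Weights and Gates

We can now state the main result.

**Theorem 6.** *Assume (4) with $w\le2$. There is a linearly gated A-IHT network with $O(\gamma^{-1}mk^2s\log s)$ layers, and width polynomial in $m$, $n$ and $1/\gamma$, with the following property. For every $x^*$ with $\|x^*\|_0\le k$, its output on $y=\Phi x^*$ is a positive multiple of $x^*$. In particular, the output has exactly the support of $x^*$. If $w=1$, then $O(\gamma^{-1}k^2s\log s)$ layers suffice.*

Several remarks help to interpret this.

- A sufficient hypothesis is $\kappa_{9k,2}[\Phi]\le3/2$, for which $\gamma=2/21$. Another is $\kappa_{2k,1}[\Phi]\le3/2$, for which $\gamma=1/6$. Any larger $\kappa$ is allowed at an order $s=O(\kappa^2k)$.
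- The network is chosen before the signal. No lower bound is imposed on the nonzero entries, and cancellation within a cluster is allowed. Rescaling the output to fit $y$ gives $x^*$ itself.
- The construction uses only $\Phi$ and the numbers in (4). It needs no clusters, centers or radii.
- Fixed weights cannot store a pseudoinverse for every support within this size. We instead apply each pseudoinverse up to a positive factor, by a recursion that gates can execute exactly.

Applying the case $w=1$ to $[U,A]$ already contains the earlier theorem.

**Corollary 7.** *Let $\Phi$ be a clustered dictionary with $\delta_{2k_x+2k_c}[[U,A]]\le1/5$, which holds under (2). A linearly gated A-IHT network of polynomial width and depth $O(k_x^3\log(2k_x))$ recovers the support of every signal with at most $k_x$ nonzeros in at most $k_c$ clusters. The same network works for every $\epsilon>0$.*

When $U$ and $A$ are known, $\ell_1$ minimization over $[U,A]$ also handles every $\epsilon$, and it tolerates a larger RIP constant. The gain in this special case is the fixed network size. The case $w=2$ reaches much further, as we show next.

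## 5 Multi-Resolution Sparse Estimation

Factor width two is preserved when variables are eliminated. A single global matrix can therefore certify (3) for all subsets.

**Proposition 8.** *Let $\Sigma\succ0$, and suppose $\Sigma^{-1}$ has factor width at most two. Then so does $(\Sigma_{RR})^{-1}$ for every $R$. If, for some $0<\alpha\le\beta$,*

$$\alpha\,x^\top\Sigma x\le\|\Phi x\|_2^2\le\beta\,x^\top\Sigma x\qquad\text{whenever }\|x\|_0\le s,$$

*then $\kappa_{s,2}[\Phi]\le\beta/\alpha$.*

Our first application is to nested clusters. Give each node $v$ of a finite rooted forest a vector $\psi_v$ and arbitrary scalars $a_v\in\mathbb R$, $\epsilon_v>0$. Define

$$\xi_v=a_v\,\xi_{{\rm parent}(v)}+\epsilon_v\psi_v, \tag{5}$$

omitting the first term at roots. A *nested dictionary* is any selection of the vectors $\xi_v$, rescaled by nonzero factors. Clustered dictionaries are nested dictionaries with two levels.

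**Corollary 9.** *If the forest has at most $\ell$ levels and $\delta_{9\ell k}[(\psi_v)_v]\le1/5$, then every associated nested dictionary satisfies $\kappa_{9k,2}[\Phi]\le3/2$.*

Thus the scales may interleave freely, and the network need not know the forest. For random dictionaries, both the dependence on $\ell$ and the forest itself can be removed.

**Corollary 10.** *There is an absolute constant $C$ for which the following holds. Let $\Sigma\succ0$ be an $m\times m$ matrix whose inverse has factor width at most two. Let $\Phi$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, where $m\ge74k$ and*

$$n\ge Ck\log(em/k).$$

*With probability at least $1-2e^{-n/1600}$ over $\Phi$, both statements below hold.*

1. *A linearly gated A-IHT network of size $\mathrm{poly}(m,n)$, built without knowledge of $\Sigma$, recovers every $k$-sparse vector up to a positive factor.*
2. *Let $y=\Phi x^*+\nu$, where $\|x^*\|_0\le k$ and $\nu\sim\mathcal N(0,\sigma^2I)$ is independent of $\Phi$, with $\sigma>0$. Run the exchange iteration with $w=2$ and $s=74k$ for $t\ge3k\log(\|y\|_2^2/\sigma^2)$ steps. For every $z>0$, with probability at least $1-e^{-z}$ over $\nu$,*

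$$(\hat x(T_t)-x^*)^\top\Sigma\,(\hat x(T_t)-x^*)\le C\sigma^2\,\frac{k\log(em/k)+z}{n}.$$

The last rate is minimax already for $\Sigma=I$ (Raskutti et al., 2011). The hypothesis on $\Sigma$ covers the following cases.

- **Nested dictionaries of any depth**, when the $\psi_v$ are independent standard Gaussian vectors.
- **The Gaussian free field on any weighted graph.** Here
 $$\Sigma^{-1}=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top+\sum_ic_ie_ie_i^\top\succ0$$
 with arbitrary nonnegative conductances. Expected squared distances between columns are proportional to effective resistances.
- **All walk-summable Gaussian models** (Malioutov et al., 2006), including every model whose inverse covariance has nonpositive off-diagonal entries. Indeed, a positive definite matrix has factor width at most two exactly when a positive diagonal rescaling makes it weakly diagonally dominant (Boman et al., 2005).
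- **Marginals of all these models**, with any number of hidden variables, by Proposition 8.

For comparison, consider a three-dimensional grid with arbitrary conductances. Its treewidth is of order $m^{2/3}$, so the guarantee of Kelner et al. (2021) requires at least order $km^{2/3}$ measurements. On an expander that guarantee is vacuous. Corollary 10 needs $O(k\log(m/k))$ in both cases. Their theorem does cover models of small treewidth that are not walk-summable, to which Corollary 10 need not apply.

## 6 Conclusions

Guaranteed recovery by A-IHT requires neither a partition into clusters nor a gap between scales. It suffices that the near dependencies among columns be generated by pairs, in the sense of Definition 2.

Some limits remain. Like the theorem it extends, Theorem 6 concerns noiseless observations and exact arithmetic. Its network is large, and we make no claim that gradient training finds it. In practice one would run the exchange iteration directly. Finally, Proposition 8 is specific to width two. Three-term recursions can accumulate long sums, so eliminating variables at width three can create dependencies of any length.

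## Appendix

Throughout, $x^*$ has support $S$ with $|S|\le k$, and $F^*=\|y-\Phi x^*\|_2^2$. We write $P_T$ for the orthogonal projector onto the span of $\Phi_T$, and $P_T^\perp=I-P_T$.

### A.1 Proof of Propositions 3 and 4

We begin with two lemmas, valid for arbitrary $y$. For a graph Laplacian, the trace computation in the first is Foster's (1949) theorem on effective resistances.

**Lemma 11 (Insertion).** *Let $R=T\cup S$ with $|R|\le s$, and suppose $d=|S\setminus T|\ge1$. There is a set $J\subseteq S\setminus T$ with $1\le|J|\le w$ and*

$$F(T)-F(T\cup J)\ge\frac{F(T)-F(R)}{\kappa d}.$$

*Proof.* Let $\Theta=G_R^{-1}$ and take $M$ as in (3). Put $Q=S\setminus T$, $X=P_T^\perp\Phi_Q$ and $g=X^\top y$. Block inversion gives $(X^\top X)^{-1}=\Theta_{QQ}$, and hence $F(T)-F(R)=g^\top\Theta_{QQ}g$.

Restricting the factors of $M$ to $Q$, write $M_{QQ}=\sum_rb_rb_r^\top$ with $\|b_r\|_0\le w$. Let $\Delta$ be the largest decrease $F(T)-F(T\cup J)$ over admissible $J$. The vector $Xb_r$ is orthogonal to $\Phi_T$ and lies in the span of $\Phi_{T\cup J}$ for $J=\operatorname{supp}b_r$. Therefore $\langle Xb_r,y\rangle^2\le\Delta\|Xb_r\|_2^2$, and

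$$g^\top\Theta_{QQ}g\le\kappa\sum_r\langle Xb_r,y\rangle^2\le\kappa\Delta\operatorname{tr}\big((\Theta_{QQ})^{-1}M_{QQ}\big)\le\kappa\Delta d.\qquad\square$$

**Lemma 12 (Deletion).** *Let $R=V\cup S$ with $|R|\le s$. Put $q=|S\setminus V|$, and suppose $|V\setminus S|>(w-1)q$. Let $\Delta_1=F(V)-F(R)$ and $\Delta_2=F^*-F(R)$. There is a $j\in V\setminus S$ with*

$$F(V\setminus\{j\})-F(V)\le\frac{\big(\sqrt{(w\kappa-1)\Delta_1}+\sqrt{w\kappa\Delta_2}\big)^2}{|V\setminus S|-(w-1)q}.$$

*Proof.* Let $\Theta=G_R^{-1}$, and take $M=\sum_rb_rb_r^\top$ as in (3). Let $D$ be the diagonal part of $M$, and put $Q=S\setminus V$. Cauchy–Schwarz gives $M\preceq wD$. Define

$$Z=M_{VQ}(M_{QQ})^{-1}M_{QV},\qquad Y=\Theta_{VQ}(\Theta_{QQ})^{-1}\Theta_{QV},$$

both being zero if $Q$ is empty.

A factor $b_r$ that meets $Q$ has at most $w-1$ nonzeros in $V$. For $f\in\mathbb R^V$ and $z\in\mathbb R^Q$, Cauchy–Schwarz over these factors gives

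$$(f^\top M_{VQ}z)^2\le(w-1)(f^\top D_{VV}f)(z^\top M_{QQ}z).$$

Thus $Z\preceq(w-1)D_{VV}$. Since $Z$ has rank at most $q$, we obtain $\sum_{j\in V}Z_{jj}/D_{jj}\le(w-1)q$.

Schur complements preserve the semidefinite order, so

$$G_V^{-1}=\Theta_{VV}-Y\succeq M_{VV}-Z.$$

This has two consequences:

$$\sum_{j\in V\setminus S}\frac{(G_V^{-1})_{jj}}{D_{jj}}\ge|V\setminus S|-(w-1)q, \tag{6}$$

$$Y\preceq(\kappa-1)M_{VV}+Z\preceq(w\kappa-1)D_{VV}. \tag{7}$$

Now let $h=\hat x(R)-\hat x(V)$ and $h'=\hat x(R)-x^*$, viewed in $\mathbb R^R$. By Pythagoras, $\|\Phi h\|_2^2=\Delta_1$ and $\|\Phi h'\|_2^2=\Delta_2$. The normal equations show that $G_Rh$ vanishes on $V$. Writing $g$ for its restriction to $Q$, we have $h_V=\Theta_{VQ}g$ and $\Delta_1=g^\top\Theta_{QQ}g$. Hence (7) gives

$$\sum_{j\in V}h_j^2/D_{jj}\le(w\kappa-1)\Delta_1.$$

Also $\Theta\preceq w\kappa D$ implies $D^{-1}\preceq w\kappa G_R$, so $\sum_j h_j'^2/D_{jj}\le w\kappa\Delta_2$. On $V\setminus S$ we have $\hat x(V)=h'-h$. The triangle inequality therefore yields

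$$\sum_{j\in V\setminus S}\frac{\hat x_j(V)^2}{D_{jj}}\le\big(\sqrt{(w\kappa-1)\Delta_1}+\sqrt{w\kappa\Delta_2}\big)^2. \tag{8}$$

Deleting $j$ from $V$ increases $F$ by exactly $\hat x_j(V)^2/(G_V^{-1})_{jj}$. The smallest of these ratios is at most the sum in (8) divided by the sum in (6). $\square$

We now construct a neighbor of a set $T$ of size $K$. Suppose $F(T)>F^*$, so that $d=|S\setminus T|\in[1,k]$. Insert the set $J$ from Lemma 11, and let $a=|J|$. Then delete $a$ elements, one at a time, using Lemma 12.

Before each deletion, the current set $V$ satisfies $V\cup S\subseteq T\cup S$, $q=d-a$ and $|V\setminus S|\ge K-k+d-(a-1)$. Consequently

$$|V\setminus S|-(w-1)q\ \ge\ (s-2k)+(2-w)d+\big[(w-2)a+1\big]\ \ge\ (s/k-w)d\ >\ 0. \tag{9}$$

Here the bracket is nonnegative because $1\le a\le w$, and $s-2k\ge(s/k-2)d$. So Lemma 12 applies each time, and the resulting set $T'$ is a neighbor of $T$.

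For Proposition 3 we have $F^*=0$, and the case $F(T)=0$ is trivial. At each deletion $\Delta_2=0$ and $\Delta_1=F(V)$. Therefore

$$F(T')\le\Big(1-\frac1{\kappa d}\Big)\Big(1+\frac{w\kappa-1}{(s/k-w)d}\Big)^wF(T)\le e^{-\gamma/d}F(T)\le e^{-\gamma/k}F(T).$$

For Proposition 4, take $x^*$ to be a best $k$-sparse fit, and put $\Delta_0=F(T)-F(T\cup S)\ge F(T)-F^*$. The insertion gains at least $\Delta_0/(\kappa d)$. As long as $F(V)\le F(T)$, we have $\Delta_1,\Delta_2\le\Delta_0$. By (9), a deletion then costs at most

$$\frac{4w\kappa\Delta_0}{8w^2\kappa^2d}=\frac{\Delta_0}{2w\kappa d}.$$

There are at most $w$ deletions, so by induction $F(V)\le F(T)$ throughout. It follows that

$$F(T')-F^*\le\Big(1-\frac1{2\kappa k}\Big)(F(T)-F^*).$$

The exchange iteration never increases $F$, and $F(T_0)\le\|y\|_2^2$. This proves the claim. $\square$

### A.2 Proof of Proposition 5

Condition (4) implies $\kappa\le s$. Fix a set $T$ of size $K$ with $F(T)>0$. Let $R=T\cup S$, and take $M=\sum_rb_rb_r^\top$ as in (3).

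Suppose first that $w=1$, so that $M$ is diagonal. The squared distance of $\phi_i$ from the span of the other columns in $R$ is

$$1/(G_R^{-1})_{ii}\ge1/(\kappa M_{ii})\ge\|\phi_i\|_2^2/\kappa.$$

Hence $F(T)\in[\mu/\kappa,k^2\mu]$, where $\mu=\max_{i\in S\setminus T}\|x_i^*\phi_i\|_2^2$. There are at most $k$ possible values of $\mu$, which proves this case. We now take $w=2$.

**Step 1: reduction to the true support.** For $i\in S$, let $\rho_i=\min_{j\in T}\operatorname{dist}(\phi_i,\mathbb R\phi_j)$. Define

$$L=\min_{z\in\mathbb R^S}\ \|\Phi(x^*-z)\|_2^2+\sum_{i\in S}\rho_i^2z_i^2 .$$

We claim that

$$L/(\kappa s)\le F(T)\le(k+1)L. \tag{10}$$

For every $z$ we have $\sqrt{F(T)}\le\|\Phi(x^*-z)\|_2+\sum_i\rho_i|z_i|$, which gives the upper bound.

For the lower bound, put $h=x^*-\hat x(T)$ and $h^{(r)}=(b_r^\top M^{-1}h)b_r$. These vectors are 2-sparse and sum to $h$. By Cauchy–Schwarz and (3),

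$$\sum_r\|\Phi h^{(r)}\|_2\le\sqrt{h^\top M^{-1}h}\,\sqrt{\operatorname{tr}(G_RM)}\le\sqrt{\kappa sF(T)}.$$

Choose $z$ so that $x^*-z$ is the sum of those $h^{(r)}$ supported in $S$. For $i\in S\cap T$ we have $\rho_i=0$. For $i\in S\setminus T$, the entry $z_i$ is the sum of the entries $h_i^{(r)}$ of the remaining vectors. Each remaining vector that meets $i$ has its other nonzero in $T\setminus S$, so $\rho_i|h^{(r)}_i|\le\|\Phi h^{(r)}\|_2$. Thus

$$\sqrt L\le\|\Phi(x^*-z)\|_2+\sum_i\rho_i|z_i|\le\sum_r\|\Phi h^{(r)}\|_2,$$

and (10) follows.

**Step 2: passage to a signed graph.** Quadratic duality gives

$$L=\max_{f\ne0}\frac{\langle f,x_S^*\rangle^2}{f^\top G_S^{-1}f+\sum_if_i^2/\rho_i^2}.$$

A term with $\rho_i=0$ is read as zero if $f_i=0$, and as infinite otherwise.

Let $M'$ be a matrix satisfying (3) for the set $S$. By the characterization of Boman et al. (2005) quoted in Section 5, there is a positive diagonal $\Lambda$ for which $\Lambda M'\Lambda$ is weakly diagonally dominant. Both matrices are chosen independently of $T$. Put $\tilde x=\Lambda x_S^*$ and

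$$\mathcal E_T(f)=f^\top\Lambda M'\Lambda f+\sum_i(\Lambda_{ii}/\rho_i)^2f_i^2,\qquad L'=\max_{f\ne0}\frac{\langle f,\tilde x\rangle^2}{\mathcal E_T(f)}.$$

Then

$$L'/\kappa\le L\le L'. \tag{11}$$

By diagonal dominance, $\mathcal E_T$ is a sum of at most $2k^2$ terms of the form $\omega(f_i\pm f_j)^2$ or $\omega f_i^2$, with weights $\omega\in(0,\infty]$. Call these *edges* and *loops*. Only the loops depend on $T$.

Add the edges in decreasing order of weight, breaking ties in a fixed way, and mark those that join two different components. Fewer than $2k$ components ever appear, including the singletons. Each has a spanning tree of marked edges. It therefore carries a vector $\chi$, equal to $\pm1$ on the component and zero elsewhere, on which those edge terms vanish. This vector is unique up to sign. Let $\mathcal X$ contain one such vector for each component. The family $\mathcal X$ does not depend on $T$.

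**Step 3: some $\chi\in\mathcal X$ nearly attains $L'$.** Insert the loops into this ordering, so that the weights are $\omega_1\ge\omega_2\ge\cdots$. Let $\mathcal Z_l$ be the subspace on which the first $l$ terms vanish, and let $\Pi_l$ be its orthogonal projector. These subspaces decrease from $\mathbb R^S$ to $\{0\}$. Each $\mathcal Z_l$ is spanned by some of the vectors $\chi$ belonging to the components at stage $l$.

Let $f$ attain $L'$, normalized so that $\mathcal E_T(f)=1$. Put $\eta_l=\omega_l^{-1/2}$. The linear form in each of the first $l$ terms has absolute value at most $\eta_l$ at $f$. On a component at stage $l$, following its tree gives

$$|\chi_if_i-\chi_jf_j|\le(k-1)\eta_l\quad\text{for all $i,j$ in the component.}$$

If $\chi\in\mathcal Z_l$, then on this component $f$ is entrywise within $k\eta_l$ of a multiple of $\chi$. Otherwise one of the first $l$ terms does not vanish at $\chi$. That term gives either $|f_i|\le\eta_l$ or $|\chi_if_i+\chi_jf_j|\le\eta_l$ within the component. In both cases, every entry of $f$ there is at most $k\eta_l$ in absolute value. We conclude that

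$$\|f-\Pi_lf\|_2\le k^{3/2}\eta_l.$$

Write $f=\sum_l(\Pi_{l-1}-\Pi_l)f$. At most $k$ summands are nonzero. The $l$-th summand lies in $\mathcal Z_{l-1}$ and has norm at most $k^{3/2}\eta_l$, so it vanishes if $\omega_l=\infty$. Otherwise it is a combination of at most $k$ disjointly supported vectors $\chi\in\mathcal X\cap\mathcal Z_{l-1}$, with coefficients of size at most $k^{3/2}\eta_l$. Each of these vectors has $\mathcal E_T(\chi)\le8k^2\omega_l$.

Thus $f$ is a sum of at most $k^2$ multiples of members of $\mathcal X$, each with $\mathcal E_T$ at most $8k^5$. One of them accounts for at least a $k^{-2}$ share of $|\langle f,\tilde x\rangle|$. For the corresponding $\chi$,

$$\frac{L'}{8k^9}\le\frac{\langle\chi,\tilde x\rangle^2}{\mathcal E_T(\chi)}\le L'. \tag{12}$$

**Step 4: counting.** Define $\mathcal E_{\{j\}}$ as above, with $\{j\}$ in place of $T$. Choose $j\in T$ to maximize $\mathcal E_{\{j\}}(\chi)$. The definition of $\rho_i$ gives

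$$\mathcal E_{\{j\}}(\chi)\le\mathcal E_T(\chi)\le k\,\mathcal E_{\{j\}}(\chi).$$

Let $\mu=\langle\chi,\tilde x\rangle^2/\mathcal E_{\{j\}}(\chi)$. Combining (10)–(12),

$$\frac{\mu}{\kappa^2sk}\le F(T)\le16k^{10}\mu.$$

The ratio of these endpoints is $16\kappa^2sk^{11}\le s^{14}$. The number $\mu$ is determined by the pair $(\chi,j)$, and there are at most $2km$ such pairs. $\square$

### A.3 Proof of Theorem 6

**Elementary operations.** The two units $a\mathbf 1[a>0]$ and $a\mathbf 1[-a>0]$ make both $a$ and $|a|$ available to the next layer. If $y=0$, then $x^*=0$ and all units vanish, so assume $y\ne0$. We store a bit as $0$ or $\|y\|_1$, and a set as its indicator bits. A comparison of linear forms takes one layer. So does a negation, or a conjunction or disjunction of any number of bits.

**Least squares with fixed weights.** Let $|T|=K$, and let $D_T$ be the diagonal indicator matrix of $T$. Put $X=\Phi D_T\Phi^\top$ and $\lambda_T=\det G_T>0$. Expand

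$$\det(I+zX)=\sum_lp_lz^l,\qquad\operatorname{adj}(I+zX)=\sum_lB_lz^l.$$

Jacobi's formula and the adjugate identity give the classical Faddeev–LeVerrier recursion

$$B_0=I,\qquad p_l=\tfrac1l\operatorname{tr}(XB_{l-1}),\qquad B_l=p_lI-XB_{l-1}. \tag{13}$$

In an eigenbasis of $X$, the matrix $B_l$ is diagonal. Its $i$-th entry is the $l$-th elementary symmetric function of the eigenvalues other than the $i$-th. Exactly $K$ eigenvalues are nonzero, and their product is $\lambda_T$. Hence

$$p_K=\lambda_T,\qquad B_K=\lambda_TP_T^\perp,\qquad D_T\Phi^\top B_{K-1}y=\lambda_T\hat x(T). \tag{14}$$

Recursion (13) is linear in $B_{l-1}$. Started from $aI$, where $a$ is any quantity held by the network, it produces $ap_l$ and $aB_l$. One step takes one layer. Its units are the entries of $D_T\Phi^\top(aB_{l-1})$, gated by the bits of $T$. The quantities $ap_l$ and $aB_l$ are fixed linear functions of these units.

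Running one copy for each coordinate of a vector $v$, we obtain $\lambda_Tv$, $B_Kv$ and $B_{K-1}v$. This takes $O(K)$ layers of polynomial width, with weights that do not depend on $T$.

**One exchange.** Index candidates by pairs $(J,J')$ of subsets of $\{1,\dots,m\}$ with $|J|=|J'|\le w$. The candidate is $(T\setminus J')\cup J$ if $J'\subseteq T$ and $J\cap T=\emptyset$, and it is $T$ otherwise. There are at most $(m+1)^4$ candidates. They comprise all neighbors of $T$, and their bits are computed in $O(1)$ layers.

By Figiel et al. (1977), for $0<\eta\le1$ there is a matrix $E$ with $\mathrm{poly}(n,1/\eta)$ rows such that

$$\|v\|_2\le\|Ev\|_1\le(1+\eta)\|v\|_2\quad\text{for all }v\in\mathbb R^n.$$

Take $\eta=\gamma/(4k)$. For every ordered pair of candidates $V,V'$, two applications of (14) compute

$$\lambda_V\lambda_{V'}\|EP_V^\perp y\|_1 .$$

The pair $V',V$ carries the same positive factor. We can therefore compare all the numbers $\|EP_V^\perp y\|_1$ and select the first minimizer $T^+$ in $O(1)$ further layers. By Proposition 3,

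$$F(T^+)\le(1+\eta)^2e^{-\gamma/k}F(T)\le e^{-\gamma/(2k)}F(T). \tag{15}$$

The whole round uses $O(s)$ layers.

**Termination.** Start from $T=\{1,\dots,K\}$. By (15), each interval in Proposition 5 contains at most $1+28k\gamma^{-1}\log s$ of the successive values of $F$. So $F(T)=0$ after $O(\gamma^{-1}mk^2\log s)$ rounds, or after $O(\gamma^{-1}k^2\log s)$ rounds if $w=1$. It remains zero afterwards.

The columns in $T\cup S$ are linearly independent, so at that point $\hat x(T)=x^*$. The network finishes by computing the last expression in (14), which equals $\lambda_Tx^*$. $\square$

### A.4 Proof of Corollary 7

Let $z_j=v_j^\top(Nx^*)_{[j]}$, where $[j]$ denotes the $j$-th cluster. Then

$$y=Uz+A(\epsilon Nx^*).$$

This representation has at most $k=k_x+k_c$ nonzeros, and $\kappa_{2k,1}[[U,A]]\le3/2$. Apply Theorem 6 to $[U,A]$ with $w=1$ and $s=2k$, and keep the output coordinates belonging to $A$. They have the support of $x^*$, and the network does not involve $\epsilon$. If $2k$ exceeds the number of columns of $[U,A]$, those columns are independent, and a fixed left inverse can be used instead. $\square$

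### A.5 Proof of Proposition 8

The matrix $(\Sigma_{RR})^{-1}$ is obtained from $\Sigma^{-1}$ by successive Schur complements, each eliminating one coordinate. It suffices to treat one step, which is the star–mesh transformation of circuit theory.

Write the factors as $b_r=(a_r,f_r)$, where $a_r$ is the coordinate to be eliminated. Let $\mathcal I=\{r:a_r\ne0\}$ and $\theta=\sum_ra_r^2>0$. By Lagrange's identity, the Schur complement equals

$$\sum_{r\notin\mathcal I}f_rf_r^\top+\frac1\theta\sum_{\substack{r<r'\\ r,r'\in\mathcal I}}(a_{r'}f_r-a_rf_{r'})(a_{r'}f_r-a_rf_{r'})^\top .$$

For $r\in\mathcal I$, the vector $f_r$ has at most one nonzero. Every displayed factor thus has at most two.

For the second claim, invert $\alpha\Sigma_{RR}\preceq G_R\preceq\beta\Sigma_{RR}$ and take $M=(\Sigma_{RR})^{-1}/\beta$. $\square$

### A.6 Proof of Corollary 9

Let $\Xi$ and $\Psi$ have columns $\xi_v$ and $\psi_v$. Let $B$ have columns $(e_v-a_ve_{{\rm parent}(v)})/\epsilon_v$, omitting the parent term at roots. Then $B$ is invertible, and (5) says that $\Xi=\Psi B^{-1}$.

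The vector $B^{-1}x$ is supported on the support of $x$ and its ancestors, so $\|B^{-1}x\|_0\le\ell\|x\|_0$. Set $\Sigma=(BB^\top)^{-1}$. Its inverse has factor width at most two, and $x^\top\Sigma x=\|B^{-1}x\|_2^2$. Proposition 8 therefore applies to $\Xi$ with $s=9k$, $\alpha=4/5$ and $\beta=6/5$. Selecting and rescaling columns preserves the conclusion. $\square$

If the $\psi_v$ are independent standard Gaussian vectors, the same identities show that $\Xi$ has independent $\mathcal N(0,\Sigma)$ rows. This justifies the first example after Corollary 10.

### A.7 Proof of Corollary 10

Let $s=74k$, and take $C$ large enough that $n\ge1600\,s\log(em/s)$. For $|R|=s$, the matrix $\Phi_R(\Sigma_{RR})^{-1/2}$ is a standard Gaussian $n\times s$ matrix. Its singular values lie within $\sqrt s+\tau$ of $\sqrt n$, except with probability at most $2e^{-\tau^2/2}$ (Davidson and Szarek, 2001).

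Take $\tau=\sqrt n/20$ and a union bound over the at most $(em/s)^s$ sets $R$. With probability at least $1-2e^{-n/1600}$,

$$0.81\,n\,x^\top\Sigma x\le\|\Phi x\|_2^2\le1.21\,n\,x^\top\Sigma x\qquad\text{whenever }\|x\|_0\le s. \tag{16}$$

Proposition 8 gives $\kappa_{s,2}[\Phi]\le3/2$. The first statement now follows from Theorem 6.

Since $74=2+8\cdot2^2(3/2)^2$, Proposition 4 gives $F(T_t)\le\|\nu\|_2^2+\sigma^2$. The error $h=\hat x(T_t)-x^*$ is supported in some set $R$ of size $s$. Expanding $F(T_t)=\|\nu-\Phi h\|_2^2$ yields

$$\|\Phi h\|_2^2\le2\|P_R\nu\|_2\|\Phi h\|_2+\sigma^2,\qquad\text{hence}\qquad\|\Phi h\|_2^2\le4\|P_R\nu\|_2^2+2\sigma^2.$$

By Gaussian concentration and a union bound, with probability at least $1-e^{-z}$, all sets $R$ of size $s$ satisfy

$$\|P_R\nu\|_2\le\sigma\Big(\sqrt s+\sqrt{2s\log(em/s)+2z}\Big).$$

The lower bound in (16) completes the proof. $\square$
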